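# Minimax Regret for Homogeneous Finite Controlled Markov Chains with Unknown Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study adaptive control of a Markov chain with $K$ states, $N$ actions and known transition probabilities. The losses have unknown means and second moments at most $\sigma^2$. For regular chains, Nazin and Miller bounded the excess mean loss over a horizon $T$ by a quantity of order $(\ln T/T)^{1/3}$. For every chain of diameter at most $D$, we construct a strategy whose total excess loss, or regret, is $O(\sigma\sqrt{KNT}+\sigma DK\ln\ln(KNT))$. The first term contains no logarithm and no mixing constant, and the second contains no factor $N$. The double logarithm cannot be removed. More precisely, for $K\ge3$, $D\ge8\lceil\log_NK\rceil$ and $T\ge KN\exp\sqrt{\ln(KN)}$, the minimax regret equals, up to absolute constants,
$$
\sigma\min\left\{T,\ \sqrt{KNT}+DK\ln\left(3+\frac{\ln(1+T/(KN))}{\ln(3+D^2K/(NT))}\right)\right\}.
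$$

## 1. INTRODUCTION

When the transitions and mean losses of a finite controlled Markov chain are given, an optimal control is found by linear programming. Often the dynamics are well understood, but the losses can only be measured while the system runs. The controller must then pay for two things: trying actions that turn out to be poor, and steering the system to the states where those actions can be tried.

Congestion control is an example. The response of a buffer to a transmission rate can be modelled, while the cost of rejected packets has to be learned. Driving the buffer to a rarely occupied level takes time, so a good strategy should seldom have to do it.

Building on Nazin and Poznyak (1986), Nazin and Miller (2011) treated this problem by mirror descent. They assumed a regular chain and nonnegative losses with bounded second moments. Their main theorem bounds the excess mean loss asymptotically by a quantity of order $(\sigma^2N\ln(NK)\ln T/T)^{1/3}$. The corresponding regret is of order $T^{2/3}(\ln T)^{1/3}$.

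Regret of order $\sqrt T$, up to logarithms, is now known in several related models.

- Neu et al. (2014) obtain it for bounded adversarial losses. Their leading constant depends on the mixing time and the least stationary probability.
- For unknown transitions, see Jaksch et al. (2010), Boone and Zhang (2024) and Zamir et al. (2026). There the worst-case leading term necessarily grows with the diameter or the bias span. Zhuang and Sui (2021) allow heavy-tailed losses.
- Ortner (2010) treats deterministic transitions. For a walk on a known graph with one unknown mean per vertex, Zhang et al. (2023) obtain $O(\sqrt{KT\ln T}+DK\ln T)$.

Saber et al. (2023) study known dynamics under a different criterion, the logarithmic regret for a fixed loss law. The best worst-case bound for our problem that we can extract from this literature combines the doubling argument of Jaksch et al. (2010) with the robust estimates of Zhuang and Sui (2021). Its order is
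$$
\sigma\sqrt{KNT\ln(KNT)}+\sigma DKN\ln T. \tag{1}
$$

This paper improves both terms of (1) and proves a matching lower bound. The logarithm disappears from the first term, and $\sqrt{KN}$ is replaced by a characteristic of the chain that can be independent of $K$. In the second term, $N\ln T$ becomes a double logarithm. Up to logarithms, the first term then dominates from $T=D^2K/N$ onward, whereas (1) requires $T\ge D^2KN$.

Several ingredients are borrowed.

- Telescoping monotone value estimates is a device from discounted learning [He et al. (2021)], [Hong et al. (2025)].
- A target level for the average loss is used in planning [Bertsekas (1998)] and in learning with unknown transitions [Hajiabolhassan and Ortner (2025)]; see also [arXiv:2612.46828].
- Our estimates are medians of means [Nemirovski and Yudin (1983)], [Bubeck et al. (2013)]. We remove the logarithm in the manner of the MOSS index [Audibert and Bubeck (2009)], [Wei and Srivastava (2021)].
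- Doubly exponential schedules, and the reason they are necessary, come from bandits with few batches or switches [Cesa-Bianchi et al. (2013)], [Perchet et al. (2016)], [Gao et al. (2019)], [Simchi-Levi and Xu (2019)]. Our lower bound adapts that reasoning.

The main new step makes such a schedule work in an arbitrary chain, where actions cannot be sampled at will. We steer with deliberately widened confidence intervals. Concavity of the optimal mean loss then turns a coarse conclusion about the wide intervals into a fine conclusion about the true ones. Each such refinement costs $O(\sigma DK)$, whatever the number of actions.

## 2. STATEMENT OF PROBLEM

The model is that of Nazin and Miller (2011), with weaker assumptions.

### 2.1 Preliminary assumptions

At time $t=1,2,\dots$ the controller observes a state $z_t\in\{1,\dots,K\}$ and applies an action $u_t\in\{1,\dots,N\}$, where $K,N\ge2$. We write $e=(i,\ell)$ for a state–action pair and put $e_t=(z_t,u_t)$. Matrices of size $K\times N$ are regarded as functions of $e$, and inequalities between them are entrywise.

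The controller then observes a loss $\xi_t$, and the chain moves to state $j$ with the known probability $\pi(j\mid e_t)$. The initial state is arbitrary. The time-mean loss is $\Phi_T=T^{-1}\sum_{t=1}^T\xi_t$.

**A1.** The $k$-th use of pair $e$ produces the loss $\xi_{e,k}$. Each sequence $(\xi_{e,k})_{k\ge1}$ is i.i.d. The sequences are independent of each other and of the randomness driving the transitions and the controller.

**A2.** The loss laws, and in particular the means $a(e)=\mathbb E\xi_{e,1}$, are unknown.

**A3.** $\mathbb E\xi_{e,1}^2\le\sigma^2$ for all $e$, where $\sigma>0$ is known.

The losses may have either sign.

### 2.2 General control strategies

A strategy selects $u_t$, possibly at random, from $z_t$ and the earlier observations. It may depend on $\pi$, $\sigma$ and $T$. Let $\mathcal F_t$ be generated by $e_1,\xi_1,\dots,e_{t-1},\xi_{t-1},e_t$. For $v\in\mathbb R^K$ put $(\Pi v)(e)=\sum_j\pi(j\mid e)v(j)$. Then
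$$
\mathbb E[\xi_t\mid\mathcal F_t]=a(e_t),\qquad \mathbb E[v(z_{t+1})\mid\mathcal F_t]=(\Pi v)(e_t).
$$

### 2.3 Stationary control strategies

The stationary state–action distributions form the polytope
$$
\mathcal C=\Big\{c\ge0:\ \sum_ec(e)=1,\quad \sum_\ell c(j,\ell)=\sum_ec(e)\pi(j\mid e)\ \text{ for all }j\Big\}.
$$
For any real matrix $x$ define
$$
g(x)=\min_{c\in\mathcal C}\sum_ec(e)x(e).
$$
The function $g$ is continuous, nondecreasing and concave.

### 2.4 Connectivity assumption and optimization problem

**A4.** For any states $i\ne j$, some strategy started at $i$ reaches $j$ in expected time at most $D$.

The least such $D$ is the diameter. A chain is *regular* if every stationary rule makes it irreducible and aperiodic. Every regular chain satisfies A4 for some $D$.

Put $(\mathcal B_xv)(i)=\min_\ell\{x(i,\ell)+(\Pi v)(i,\ell)\}$. We use one standard fact [Puterman (1994), Chapters 8 and 9]. Under A4, $g(x)$ is the optimal long-run mean loss for the matrix $x$ from every initial state, and the equation
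$$
\mathcal B_xh=g(x)+h \tag{2}
$$
has a solution $h\in\mathbb R^K$.

Let $A_{\min}=g(a)$. The problem is to minimize the regret
$$
R_T=T(\mathbb E\Phi_T-A_{\min})=\mathbb E\sum_{t=1}^T\big(a(e_t)-A_{\min}\big).
$$
Every strategy has $R_T\le2\sigma T$.

Write $\operatorname{sp}(h)=\max h-\min h$. Let $H\ge1$ be any known number such that, for every $0\le x\le1$, equation (2) has a solution with $\operatorname{sp}(h)\le H$.

*Remark 1.* For a regular chain one can take
$$
H=\max_{d,i}\sum_{t\ge0}\|P_d^t(i,\cdot)-p_d\|_1 .
$$
Here $d$ runs over deterministic stationary rules, with transition matrices $P_d$ and stationary laws $p_d$. Indeed, let $d$ attain the minimum in (2) and put $x_d(i)=x(i,d(i))$. Up to a constant, $h=\sum_{t\ge0}(P_d^tx_d-g(x))$, and each coordinate of this sum has modulus at most $H/2$.

## 3. MAIN RESULT

The leading term of our bound is governed by
$$
\Gamma=\max_{c\in\mathcal C}\sum_e\sqrt{c(e)},\qquad 1\le\Gamma\le\sqrt{KN}.
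$$
Let $\bar c$ be the maximizer. The following properties of the chain underlie the strategy.

**Proposition 1.** *Assume A4.*

*(i) If $x\le1$, every solution of (2) has $\operatorname{sp}(h)\le(1-g(x))D$. In particular, $H=D$ is admissible. If also $\lambda\ge\max\{g(x),-1\}$, then $\mathcal B_xw\le\lambda+w$ for some $w\in[0,2D]^K$.*

*(ii) If $0\le x\le1$, every strategy satisfies $\mathbb E\sum_{t=1}^Tx(e_t)\ge Tg(x)-H$.*

*(iii) All entries of $\bar c$ are positive, and $\sum_ec(e)/\sqrt{\bar c(e)}\le\Gamma$ for every $c\in\mathcal C$.*

*(iv) Let $t'\le t''$ be bounded stopping times, and let $\nu(e)$ count the uses of $e$ at times $t'\le t<t''$. Then*
$$
\mathbb E\sum_e\sqrt{\nu(e)}\le\Gamma\sqrt{\mathbb E(t''-t')+D}.
$$

For $n\ge1$ define
$$
\Lambda(n,T)=\ln\left(3+\frac{\ln(1+T/n)}{\ln\big(3+D^2K^2/(nT)\big)}\right).
$$

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Assume A1–A4, and let $T\ge1$ and $n\in[\Gamma^2,KN]$. The strategy of Section 4 with parameters (8) satisfies*
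$$
R_T\le C_1\sigma\big(\sqrt{nT}+DK\ln\ln(KNT)\big). \tag{3}
$$
*If $T\ge n\exp\sqrt{\ln(KN)}$, it also satisfies*
$$
R_T\le C_1\sigma\big(\sqrt{nT}+DK\,\Lambda(n,T)\big). \tag{4}
$$
*With parameters (9) instead, it satisfies, for every $T$,*
$$
R_T\le C_1\sigma\big(\sqrt{nT}+HK\ln(2+HK/n)\big). \tag{5}
$$

**Theorem 2.** *There is an absolute constant $C_2>0$ with the following property. Let $K\ge3$, $N\ge2$, $D\ge8\lceil\log_NK\rceil$ and $T\ge1$. There is a chain satisfying A4, with all transition probabilities positive, on which every strategy has*
$$
R_T\ge C_2\,\sigma\min\big\{T,\ \sqrt{KNT}+DK\,\Lambda(KN,T)\big\} \tag{6}
$$
*for some loss laws supported on $\{0,\sigma\}$.*

Taking $n=KN$ in (4) gives the formula in the abstract.

**Corollary 1.** *Let $K,N,D$ be as in Theorem 2, and let $T\ge KN\exp\sqrt{\ln(KN)}$. Then, up to absolute constants,*
$$
\sup_{\pi}\ \inf_{\text{strategies}}\ \sup_{\text{loss laws}}R_T\ \asymp\ \sigma\min\big\{T,\ \sqrt{KNT}+DK\,\Lambda(KN,T)\big\},
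$$
*where the suprema are taken under A1–A4. The same holds for the narrower class of regular chains with nonnegative losses.*

*Remark 2.* When $DK=\sqrt{KNT}$ and $T/(KN)$ is large, the rate in Corollary 1 is $\sigma\sqrt{KNT}\ln\ln(T/(KN))$. Thus the natural guess $\sigma(\sqrt{KNT}+DK)$ is false.

*Remark 3.* With $n=\Gamma^2$, Theorem 1 gives
$$
\limsup_{T\to\infty}\sqrt T\,(\mathbb E\Phi_T-A_{\min})\le C_1\sigma\Gamma .
$$
Suppose all stationary state distributions obey $p(i)\le B\beta^i$ with $\beta<1$, as in a uniformly stable queue. Then $\Gamma\le\sqrt{NB}/(1-\sqrt\beta)$, which does not depend on $K$. By Remark 1, bound (5) needs only a mixing constant, and no lower bound on the stationary probabilities.

*Remark 4.* The bounds also match for most shorter horizons. For $T\le KN$ the rate is $\sigma T$. Let $L=\lceil8\ln(KNT^2)\rceil$. The proof gives (4) for every $T$ when $DK\ge L\sqrt{nT}$, and (3) suffices when $DK\ln L\le\sqrt{nT}$. So, for $K,N,D$ as in Theorem 2, a gap remains only when both
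$$
KN<T<KN\exp\sqrt{\ln(KN)}\qquad\text{and}\qquad \frac1{\ln L}<\frac{DK}{\sqrt{KNT}}<L .
$$
There (3) and (6) differ by a factor $O(\ln\ln(KN))$.

## 4. DEFINITION OF THE STRATEGY

Replace each loss $\xi$ by $(\xi+\sigma)/(2\sigma)$. This divides the regret by $2\sigma$. In this section and in the proof of Theorem 1, the means therefore lie in $[0,1]$ and the variances are at most $1/4$. Let $k_t(e)$ be the number of uses of $e$ before time $t$.

**Coarse estimates.** Put
$$
L=\lceil8\ln(KNT^2)\rceil,\qquad b(k)=2\sqrt{L/(k+1)}.
$$
For $k<L$ set $\hat a_e(k)=0$. For $k\ge L$, form $L$ disjoint blocks of size $\lfloor k/L\rfloor$ from the first $k$ losses of $e$. Let $\hat a_e(k)$ be a median of the block means, projected onto $[0,1]$. Define
$$
\underline a_t(e)=\max\{0,\ \hat a_e(k_t(e))-b(k_t(e))\}.
$$

**Fine estimates.** Put $m_e=T\bar c(e)$. If $m_e\le1$ or $k<3$, set $y_e(k)=0$. Otherwise choose $q\in\{1,2,4,\dots\}$ with $3q\le k<6q$. Split the first $3q$ losses of $e$ into three equal blocks, and let $\mu_{e,q}$ be the median of their means. Define
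$$
y_e(k)=\text{the projection of }\ \mu_{e,q}-m_e^{1/4}q^{-3/4}\ \text{ onto }[0,1]. \tag{7}
$$

**Passes.** A *pass* has a fixed level $\lambda$ and uses matrices $x_t$ that are computed from past observations and are nondecreasing in $t$. It starts with $v=0\in\mathbb R^K$ and does the following at each time $t$.

- (a) If $g(x_t)>\lambda$, stop without acting. The next pass starts at the same time $t$.
- (b) While some state $i$ has $(\mathcal B_{x_t}v)(i)-\lambda>v(i)+1/T$, replace $v(i)$ by $(\mathcal B_{x_t}v)(i)-\lambda$. Call the resulting vector $v_t$ and keep it for the next step.
- (c) Apply an action $\ell$ minimizing $x_t(z_t,\ell)+(\Pi v_t)(z_t,\ell)$.

**The algorithm.** The parameters $Q$, $J$, $\varepsilon_j$ and $\bar\varepsilon$ are specified below. If $Q>T$, use any strategy. Otherwise proceed as follows, and terminate after $T$ actions.

1. *Locating the optimal value.* Set $t_0=1$. For $j=0,\dots,J-1$, put $M_j=4\varepsilon_j/\varepsilon_{j+1}$ and run one pass from time $t_j$ with
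$$
\lambda_j=g(\underline a_{t_j})-\varepsilon_j,\qquad x_t(e)=\max_{0\le k\le k_t(e)}\{\hat a_e(k)-(M_j+1)b(k)\}.
$$
Let $t_{j+1}$ be the time at which it stops.

2. *Tracking the optimal value.* From time $t_J$ on, use
$$
x_t(e)=\max\Big\{\underline a_{t_J}(e),\ \max_{0\le k\le k_t(e)}y_e(k)\Big\}.
$$
Start a clock at $s_0=\lceil Q/\bar\varepsilon\rceil$ and advance it by one after each action. Run successive passes. A pass that starts at time $t$ with clock value $s$ has level $g(x_t)+Q/s$. It is interrupted if the clock reaches $2s$.

For (3) and (4), the parameters are
$$
\begin{gathered}
Q=DK,\qquad \delta=Ln/Q,\qquad \varepsilon_j=\delta^{\,1-2^{-j}},\\
\bar\varepsilon=\min\{1,\max\{2\delta,Q/T\}\},\qquad J=\min\{j\ge0:\varepsilon_j\le\bar\varepsilon\}.
\end{gathered} \tag{8}
$$
Here $\varepsilon_0=1$ and $\varepsilon_{j+1}^2=\delta\varepsilon_j$. If $J\ge1$, then $\delta<1/2$ and $\varepsilon_j$ decreases to $\delta<\bar\varepsilon$, so $J$ is finite.

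For (5), Stage 1 is omitted:
$$
Q=HK,\qquad J=0,\qquad \bar\varepsilon=\varepsilon_0=1. \tag{9}
$$

*Remark 5.* The matrix $\bar c$ is computed once, by concave maximization. Each evaluation of $g$ is a linear program. By Lemma 1 below, a pass makes at most $2QT$ coordinate updates.

*Remark 6.* The horizon need not be known. Put $G=\ln\ln(DKN)$ and $T_0=\lceil(DKG/\Gamma)^2\rceil$. Restart the strategy, with $n=\Gamma^2$, on blocks of lengths $T_k=2^kT_0$. Since $\ln\ln(KNT_k)=O(G+\ln(k+1))$, block $k$ has regret $O(\sigma\Gamma\sqrt{T_k})$ by (3). By Proposition 1(ii), cutting a block short adds at most $2\sigma D$. Summing over blocks gives, for all $T$ simultaneously,
$$
R_T=O\big(\sigma\Gamma\sqrt T+\sigma DK\ln\ln(DKN)\big).
$$

## 5. CONCLUSIONS

With known transitions and losses of finite variance, the worst-case regret is the sum of an estimation cost $\sigma\sqrt{KNT}$ and a travel cost $\sigma DK\Lambda$, capped at order $\sigma T$. The first does not depend on how slowly the chain moves, and the second does not grow with the number of actions. Neither regularity nor nonnegativity is needed for the upper bound, while the lower bound holds under both.

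We have not settled the factor $\ln\ln(KN)$ in the range described in Remark 4. Nor do we claim that $\Gamma$ is the best leading coefficient for every individual chain, or that the logarithm in (5) is necessary.

## Appendix A. PROOFS

### A.1 Proof of Proposition 1

(i) By (2), for every pair $(i,\ell)$,
$$
h(i)\le x(i,\ell)-g(x)+(\Pi h)(i,\ell). \tag{A.1}
$$
Apply this along a strategy that reaches $j$ from $i$ in expected time at most $D$. Since $x\le1$, optional stopping gives $h(i)-h(j)\le(1-g(x))D$.

Now let $\lambda\ge\max\{g(x),-1\}$. If $\lambda\ge1$, take $w=0$. Otherwise, by continuity, the segment from $x$ to the all-ones matrix contains a matrix $x'$ with $g(x')=\lambda$. Let $h'$ solve (2) for $x'$, and put $w=h'-\min h'$. Since $x\le x'\le1$, we have $w\in[0,2D]^K$ and $\mathcal B_xw\le\mathcal B_{x'}w=\lambda+w$.

(ii) Choose $h$ with $\operatorname{sp}(h)\le H$, sum (A.1) along the trajectory, and take expectations.

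(iii) Choosing actions uniformly at random gives an irreducible chain, so $\mathcal C$ contains a strictly positive matrix. The square root has infinite slope at zero, so $\bar c$ has no zero entry. The first-order optimality condition is $\sum_e(c(e)-\bar c(e))/\sqrt{\bar c(e)}\le0$, which is the claim.

(iv) Append to the path on $[t',t'']$ a fictitious trip from $z_{t''}$ back to $z_{t'}$, of conditional expected length at most $D$. Let $f(e)$ be the expected number of uses of $e$ on the resulting closed path, and let $F=\sum_ef(e)$. Then $\mathbb E\nu(e)\le f(e)$ and $F\le\mathbb E(t''-t')+D$.

On a closed path, departures from each state $j$ equal arrivals at $j$. Taking expectations gives $\sum_\ell f(j,\ell)=\sum_ef(e)\pi(j\mid e)$. Hence $F=0$ or $f/F\in\mathcal C$. By Jensen's inequality,
$$
\mathbb E\sum_e\sqrt{\nu(e)}\le\sum_e\sqrt{f(e)}\le\Gamma\sqrt F.\qquad\blacktriangle
$$

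### A.2 Auxiliary lemmas

For each action time put $\eta_t=v_t(z_{t+1})-(\Pi v_t)(e_t)$. Under parameters (8) we take $H=D$, so that $Q=HK$ in both versions of the strategy.

**Lemma 1.** *Let $W=2D$ for a pass of Stage 1 and $W=H$ for a pass of Stage 2. Throughout the pass, $0\le v\le W$, and at most $KWT$ updates are made. If the pass starts at $t'$ and acts at times $t',\dots,t''-1$, then*
$$
\sum_{t=t'}^{t''-1}\big(x_t(e_t)-\lambda\big)\le KW+\sum_{t=t'}^{t''-1}\Big(\eta_t+\frac1T\Big). \tag{A.2}
$$
*Moreover, $\eta_t$ is bounded and $\mathbb E[\eta_t\mid\mathcal F_t]=0$.*

*Proof.* Suppose the pass reaches step (b) at time $t$, so that $g(x_t)\le\lambda$. Then some $w\in[0,W]^K$ satisfies $\mathcal B_{x_t}w\le\lambda+w$. In Stage 1 this follows from Proposition 1(i), because $x_t\le1$ and $\lambda\ge-1$. In Stage 2 it follows from the definition of $H$, because $0\le x_t\le1$.

Initially $v=0\le w$. An update at any time $s\le t$ of the pass preserves $v\le w$, since
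$$
\mathcal B_{x_s}v-\lambda\le\mathcal B_{x_t}w-\lambda\le w.
$$
Each update raises a coordinate by more than $1/T$. This proves the bounds on $v$ and on the number of updates. As $v_t$ is $\mathcal F_t$-measurable, the claims about $\eta_t$ follow.

Steps (b) and (c) give
$$
x_t(e_t)-\lambda\le v_t(z_t)-v_t(z_{t+1})+\eta_t+1/T.
$$
Put $v_{t'-1}=0$ for this computation. The vectors $v_t$ are nonnegative and nondecreasing within the pass, so
$$
\sum_{t=t'}^{t''-1}\big(v_t(z_t)-v_t(z_{t+1})\big)\le\sum_{t=t'}^{t''-1}\big(v_t(z_t)-v_{t-1}(z_t)\big)\le\sum_iv_{t''-1}(i)\le KW.\qquad\blacktriangle
$$

**Lemma 2.** *The event*
$$
\mathcal E=\{|\hat a_e(k)-a(e)|\le b(k)\ \text{ for all }e\text{ and }0\le k\le T\}
$$
*has probability at least $1-1/T$.*

*Proof.* For $k<L$ the inequality is automatic. For $k\ge L$, each block has size at least $k/(2L)$. By Chebyshev's inequality, its mean deviates from $a(e)$ by more than $\sqrt{2L/k}\le b(k)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $\exp(-L/8)\le1/(KNT^2)$. Projection onto $[0,1]$ does not increase the error. A union bound finishes the proof. ▲

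**Lemma 3.** *Put*
$$
Y_e=\sup_k\big(y_e(k)-a(e)\big)_+,\qquad Z_e=\sum_{k\ge0}\big(a(e)-y_e(k)-2/\sqrt{m_e}\big)_+ .
$$
*Then $\mathbb EY_e\le4/\sqrt{m_e}$ and $\mathbb EZ_e\le33\sqrt{m_e}$.*

*Proof.* Drop the index $e$. If $m\le1$, both variables vanish, so let $m>1$.

If $|\mu_q-a|>u$, then at least two of the three block means deviate by more than $u$. Hence $\mathbb P(|\mu_q-a|>u)\le3/(16q^2u^4)$. Integration gives
$$
\mathbb E(|\mu_q-a|-u)_+\le\frac1{16q^2u^3},\qquad \mathbb E|\mu_q-a|\le q^{-1/2},
$$
where the second bound follows from the first with $u=1/(2\sqrt q)$.

The projection in (7) increases neither $(y-a)_+$ nor $(a-y)_+$. With $q$ running over powers of two,
$$
\mathbb EY\le\sum_{q\le m}\frac{q^{1/4}}{16m^{3/4}}+\sum_{q>m}q^{-1/2}\le\frac4{\sqrt m}.
$$
Each $q$ corresponds to $3q$ values of $k$, and $m^{1/4}q^{-3/4}\le m^{-1/2}$ for $q>m$. Therefore
$$
\mathbb EZ\le3+\sum_{q\le m}3q\big(q^{-1/2}+m^{1/4}q^{-3/4}\big)+\sum_{q>m}\frac{3m^{3/2}}{16q}\le3+30\sqrt m\le33\sqrt m.\qquad\blacktriangle
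$$

### A.3 Proof of Theorem 1

If $Q>T$, the claims follow from $R_T\le2\sigma T$. Assume $Q\le T$. Then $\bar\varepsilon\ge Q/T$, so $s_0\le T$. We work with the normalized losses and write $g^*=g(a)\in[0,1]$.

Let $\theta$ be the first time $t$ at which $|\hat a_e(k_t(e))-a(e)|>b(k_t(e))$ for some $e$. This is a stopping time, and $\theta=\infty$ on $\mathcal E$.

*Step 1: accuracy of Stage 1.* We claim that whenever $t_j$ is reached and $t_j<\theta$,
$$
g^*-\varepsilon_j\le g(\underline a_{t_j})\le g^*. \tag{A.3}
$$
For $j=0$ this holds because $\underline a_1=0$ and $\varepsilon_0=1$. Suppose it holds for $j$. Then
$$
g^*-2\varepsilon_j\le\lambda_j\le g^*-\varepsilon_j. \tag{A.4}
$$
Let $t=t_{j+1}<\theta$ and put $b_t(e)=b(k_t(e))$. Since $b$ is decreasing, the matrix of pass $j$ satisfies $x_t\le a-M_jb_t$. The pass has stopped, so
$$
g(a-M_jb_t)\ge g(x_t)>\lambda_j\ge g^*-2\varepsilon_j.
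$$
As $M_j\ge2$, concavity yields
$$
g(a-2b_t)\ge\Big(1-\frac2{M_j}\Big)g(a)+\frac2{M_j}\,g(a-M_jb_t)\ge g^*-\frac{4\varepsilon_j}{M_j}=g^*-\varepsilon_{j+1}.
$$
Finally, $a-2b_t\le\underline a_t\le a$, which proves (A.3) for $j+1$.

*Step 2: regret of Stage 1.* The actions of pass $j$ taken before $\theta$ occupy an interval $[t',t'')$ between stopping times bounded by $T+1$. The interval may be empty. Put $\tau=\mathbb E(t''-t')$ and $\kappa=\varepsilon_j/\varepsilon_{j+1}\ge1$. On this interval,
$$
a(e_t)-x_t(e_t)\le(M_j+2)\,b(k_t(e_t))\le6\kappa\,b(k_t(e_t)).
$$
If $e$ is used $\nu(e)$ times in the interval, the corresponding values of $b$ sum to at most $4\sqrt{L\nu(e)}$.

Write $a-g^*=(x_t-\lambda_j)+(a-x_t)+(\lambda_j-g^*)$. Bound the three parts by (A.2), Proposition 1(iv) and (A.4), respectively. The terms $\eta_t$ contribute zero in expectation, because $\{t'\le t<t''\}\in\mathcal F_t$. Using $\Gamma^2\le n$, we get
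$$
\begin{aligned}
\mathbb E\sum_{t=t'}^{t''-1}(a(e_t)-g^*)
&\le2Q+1+24\kappa\sqrt{Ln(\tau+D)}-\varepsilon_j\tau\\
&\le2Q+1+\varepsilon_jD+144\,Ln\,\kappa^2/\varepsilon_j\ \le\ 147Q.
\end{aligned}
$$
The second inequality is the arithmetic–geometric mean inequality. The third uses $\kappa^2/\varepsilon_j=1/\delta$ and $1+D\le Q$.

Actions at times $t\ge\theta$ contribute at most $T\,\mathbb P(\mathcal E^c)\le1$ in total. Thus Stage 1 contributes at most $147QJ+1$.

*Step 3: estimated losses in Stage 2.* Suppose Stage 2 is reached, and let it contain $S\le T$ actions. Consider a pass that runs from clock value $s'$ to $s''\le2s'$. Let $\gamma'\le\gamma''$ be the values of $g(x_t)$ at its start and after its last observation. By (A.2),
$$
\begin{aligned}
\sum_{\text{pass}}\Big(x_t(e_t)-\eta_t-\frac1T\Big)
&\le Q+(s''-s')\Big(\gamma'+\frac Q{s'}\Big)\\
&=s''\gamma''-s'\gamma'+\big[Q-s''(\gamma''-\gamma')\big]+Q\,\frac{s''-s'}{s'}.
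\end{aligned}
$$
There are three cases for the bracket.

- If the pass stops by rule (a), then $\gamma''-\gamma'>Q/s'$ and the bracket is negative.
- If the clock doubles, the bracket is at most $Q=Q(s''-s')/s'$.
- If the horizon ends the pass, the bracket is at most $Q$. This happens only once.

Also $(s''-s')/s'\le\log_2(s''/s')$, because $1\le s''/s'\le2$. Summing over the passes and subtracting $Sg^*$ gives
$$
\begin{aligned}
\sum_{t=t_J}^T\big(x_t(e_t)-g^*-\eta_t\big)\le{}&(s_0+S)\big(g(x_{T+1})-g^*\big)+s_0\big(g^*-g(x_{t_J})\big)\\
&+1+Q+2Q\log_2(1+T/s_0).
\end{aligned} \tag{A.5}
$$

Fix $c^*\in\mathcal C$ attaining $g(a)$. On $\mathcal E$ we have $x_{T+1}(e)\le a(e)+Y_e$, so the first term on the right of (A.5) is at most $2T\sum_ec^*(e)Y_e$. By (A.3), the second is at most $s_0\bar\varepsilon\le Q+1$ on $\mathcal E$. Off $\mathcal E$, the two terms total at most $3T$.

By Lemma 3 and Proposition 1(iii), $\sum_ec^*(e)\,\mathbb EY_e\le4\Gamma/\sqrt T$. Hence
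$$
\mathbb E\sum_{t=t_J}^T\big(x_t(e_t)-g^*\big)\le8\Gamma\sqrt T+2Q+5+2Q\log_2(1+T\bar\varepsilon/Q), \tag{A.6}
$$
where the sum is zero if Stage 2 is not reached.

*Step 4: estimation error in Stage 2.* Put $\varphi(e)=\min\{1,2/\sqrt{m_e}\}$. Since $x_t(e)\ge y_e(k_t(e))\ge0$ and $a\le1$,
$$
\sum_{t=t_J}^T\big(a(e_t)-x_t(e_t)\big)\le\sum_{t=1}^T\varphi(e_t)+\sum_eZ_e.
$$
Proposition 1(iii) gives $g(1-\varphi)\ge1-2\Gamma/\sqrt T$. By Proposition 1(ii), the first sum on the right therefore has expectation at most $2\Gamma\sqrt T+H$. By Lemma 3, the second has expectation at most $33\sum_e\sqrt{m_e}=33\Gamma\sqrt T$.

Add these bounds to Step 2 and (A.6), use $Q\ge\max\{2,H\}$, and undo the normalization:
$$
R_T\le2\sigma\Big\{43\,\Gamma\sqrt T+Q\big[147J+6+2\log_2(1+T\bar\varepsilon/Q)\big]\Big\}. \tag{A.7}
$$

*Step 5: the parameters.* Put $r=Q^2/(nT)$. From $\ln(1+u)\le\sqrt u$ we get
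$$
Q\ln(1+1/r)\le\sqrt{nT}. \tag{A.8}
$$

Under (9), we have $J=0$ and $1+T/Q\le(1+Q/n)(1+1/r)$. So (A.7) and (A.8) give (5).

Under (8),
$$
1+T\bar\varepsilon/Q\le2+2L/r\le(2+2L)(1+1/r). \tag{A.9}
$$
If $J\ge1$, then $\varepsilon_{J-1}>\bar\varepsilon=\delta\max\{2,r/L\}$. Since $1/\delta\le T/n$, this implies
$$
2^{J-1}\le\frac{\ln(T/n)}{\ln\max\{2,r/L\}}. \tag{A.10}
$$
In particular $J=O(\ln L)$. Now (A.7)–(A.9) give
$$
R_T=O\big(\sigma(\sqrt{nT}+Q\ln L)\big), \tag{A.11}
$$
which is (3).

To prove (4), suppose first that $r\ge L^2$. Then $\ln(r/L)\ge\frac14\ln(3+r)$, so (A.10) gives $J=O(\Lambda(n,T))$. By (A.9), the logarithm in (A.7) is at most $2$. Thus (4) holds in this case for every $T$.

Suppose next that $r<L^2$ and $u:=\ln(T/n)\ge\sqrt{\ln(KN)}$. Then $u>1$, and $n\le KN$ gives
$$
L\le1+24\ln(KN)+16u\le41u^2.
$$
Consequently
$$
\Lambda(n,T)\ge\ln\left(3+\frac{\sqrt{L/41}}{\ln(3+L^2)}\right).
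$$
The right side is at least a positive absolute constant times $\ln L$, so (4) follows from (A.11). ▲

### A.4 Proof of Theorem 2

By scaling, take $\sigma=1$. Put $n=KN$ and $r=D^2K^2/(nT)$. We first allow zero transition probabilities.

*The chain.* Arrange the $K$ states as an $N$-ary tree filled in breadth-first order. Its depth is at most $\lceil\log_NK\rceil\le D/8$. It has $\lceil(K-1)/N\rceil\le K/2$ internal nodes, so it has $m\ge K/2$ leaves, and $m\ge2$.

At an internal node, each action leads to a child, and each child is reached by some action. At a leaf, actions $1,\dots,N-1$ keep the state fixed; we call these pairs *arms*. Action $N$ at a leaf *jumps* to the root with probability $4/D$ and otherwise keeps the state fixed.

Any target can be reached by descending to a leaf, jumping, and descending again. So the diameter is at most $D/8+D/4+D/8=D/2$. The number of arms is $n'=m(N-1)\ge\max\{2,n/4\}$.

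*The losses.* Every pair that is not an arm has loss $1$. Under $\mathbb P_0$, all arms have Bernoulli losses with mean $1/2$. Under $\mathbb P_{e,\Delta}$, where $0<\Delta\le1/4$, the mean of arm $e$ is lowered to $1/2-\Delta$.

Fix a strategy, and let $R$ be the supremum of its regret over these laws. Under $\mathbb P_{e,\Delta}$, each step that does not use $e$ adds at least $\Delta$ to the regret, and the other steps add zero. Under $\mathbb P_0$, each attempt to jump adds $1/2$, and no step adds a negative amount. If $X$ is the number of jumps, it follows that
$$
R\ge(D/8)\,\mathbb E_0X. \tag{A.12}
$$

*Step 1: the estimation cost.* This is the usual bandit argument. Some arm $e$ is used at most $T/n'\le T/2$ times in $\mathbb P_0$-expectation. Take $\Delta=\frac18\min\{1,\sqrt{n'/T}\}$.

Each use of $e$ contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ to the Kullback–Leibler divergence of the observations under $\mathbb P_0$ from those under $\mathbb P_{e,\Delta}$. The total divergence is therefore at most $1/16$. By Pinsker's inequality, $e$ is used at most $3T/4$ times in $\mathbb P_{e,\Delta}$-expectation. Hence
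$$
R\ge\Delta T/4\ge\tfrac1{64}\min\{T,\sqrt{nT}\}. \tag{A.13}
$$

*Step 2: every long interval contains many jumps.* Let $n\le s<t\le T$ be integers with
$$
t-s\ge2000\,R\sqrt{s/n}. \tag{A.14}
$$
Put $k=32s/n$ and $\Delta=1/(4\sqrt k)$. Let $B_e$ be the event that arm $e$ is used at most $k$ times up to time $s$, and never during $(s,t]$. Then
$$
\mathbb P_{e,\Delta}(B_e)\le\frac R{\Delta(t-s)}\le\frac{23}{2000}.
$$

The event $B_e$ depends on the loss sequence of $e$ only through its first $\lfloor k\rfloor$ terms. For these terms, the likelihood ratio of $\mathbb P_0$ to $\mathbb P_{e,\Delta}$ has second moment $(1-4\Delta^2)^{-\lfloor k\rfloor}\le4/3$ under $\mathbb P_{e,\Delta}$. By the Cauchy–Schwarz inequality,
$$
\mathbb P_0(B_e)\le\Big(\frac43\cdot\frac{23}{2000}\Big)^{1/2}\le\frac18.
$$

At most $s/k\le n'/8$ arms are used more than $k$ times by time $s$. So in $\mathbb P_0$-expectation, at least $3n'/4$ arms are used during $(s,t]$, and hence at least $3m/4$ leaves are visited. Changing leaves requires a jump. The expected number of jumps within $(s,t]$ is therefore at least $3m/4-1\ge m/4\ge K/8$.

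By (A.12), if there are $I$ disjoint intervals satisfying (A.14), then
$$
R\ge DKI/64. \tag{A.15}
$$

*Step 3: counting the intervals.* If $T\le n$ or $2200R>T$, then $R\ge T/2200$, which suffices. Assume neither holds. Then $R\ge\sqrt{nT}/64$ by (A.13). Define
$$
s_0=n,\qquad s_{j+1}=s_j+\big\lceil2000R\sqrt{s_j/n}\,\big\rceil,\qquad V=(2200R)^2/n.
$$
Note that $V>3T$. If $s_j\le T$, then $s_j+1\le2s_j\le128R\sqrt{s_j/n}$, and so
$$
s_{j+1}\le\sqrt{Vs_j}.
$$

Let $I$ be the largest index with $s_I\le T$. Since $s_1\le2200R\le T$, we have $I\ge1$. Iterating the last display and using $s_{I+1}>T$ gives
$$
\ln(V/T)\ge2^{-I-1}\ln(V/n)\ge2^{-I-1}\ln(1+T/n).
$$

Put $y=R/(DK)$. By (A.15), $1\le I\le64y$. Also $V/T=(2200y)^2r$, so $\ln(V/T)\le(1+4400y)\ln(3+r)$. Combining these inequalities,
$$
\Lambda(n,T)\le\ln\big(3+2^{64y+1}(1+4400y)\big).
$$
Since $y\ge1/64$, the right side is at most an absolute constant times $y$. Thus $R$ is at least an absolute constant times $DK\Lambda(n,T)$. Together with (A.13), this proves (6) for the tree.

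*Step 4: positive transition probabilities.* Replace $\pi$ by $\pi'=(1-\alpha)\pi+\alpha/K$, with $\alpha>0$ small. For each target state, the route described above is a stationary rule. Its expected hitting times are continuous at $\alpha=0$, so $\pi'$ satisfies A4 for small $\alpha$.

Under any strategy, the two chains can be coupled to agree for $T$ steps with probability at least $1-\alpha T$. Their expected total losses therefore differ by at most $\alpha T^2$.

Next, let $h$ solve (2) for $\pi$ and $a$, so that $\operatorname{sp}(h)\le D$. A rule attaining the minimum in (2) satisfies $a+\Pi'h-h\le A_{\min}+\alpha D$ on the pairs it uses. Averaging over a stationary law of this rule under $\pi'$ gives $A'_{\min}\le A_{\min}+\alpha D$.

The perturbation therefore lowers the regret by at most $\alpha T(T+D)$, uniformly over strategies and over the loss laws above. For sufficiently small $\alpha$, inequality (6) holds for $\pi'$ after halving the constant. ▲
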